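\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RL}{\textnormal{RL}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Random ReLU layers have almost the largest possible composition loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Layer-wise bounds on the number of affine regions of a ReLU network assume that a neuron can split all regions of the preceding layer at once. Hinz~\cite{hinz} calls the resulting error the composition loss and gives a layer for which only three of four regions can be split. We determine how far this example can be improved. For a layer of $n$ neurons in general position in $\R^d$, some neuron of the next layer splits a fraction of about $d/n$ of the regions. We prove that for a Gaussian layer with $d\ge3$ no neuron, whatever its weights, splits more than a fraction of order $n^{-1+\beta_d}$, where $\beta_d<1$ and $\beta_d\to0$ as $d\to\infty$. A similar bound holds for a layer with a hot center. These layers have optimal dimension histograms, yet every network that starts with one of them misses the histogram bound by a power of the width.
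\end{abstract}

\section{Introduction}
A feed-forward ReLU network is affine on each of finitely many convex regions, and their number is a common measure of expressivity. The upper bounds in \cite{serra}, \cite{framework}, \cite{xie} and \cite{hinz} are computed one layer at a time. They record how many regions of each dimension a layer produces and assume that the next layer cuts all of them in the worst possible way. Hinz \cite[Section~4.1]{hinz} shows by an example with three neurons that this may be impossible, and names the effect \emph{composition loss}. There are three reasons to ask how large it can be.
\begin{itemize}
\item It measures how much can be gained by knowing more about a layer than its histogram.
\item It is suggested in \cite{hinz} that initializations with a \emph{hot center}, a central region on which all neurons are active, favor many regions because they have large histograms. This helps only if later layers can use the regions counted by the histogram.
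\item Hanin and Rolnick \cite{hr1}, \cite{hr2} prove that random networks have few regions on average. Their estimates depend on the gradients and bias densities of all layers, so they do not limit what can be achieved by tuning the later layers to a random first layer.
\end{itemize}

We show that the loss can be a power of the width $n$ in every input dimension $d\ge3$, and that the exponent tends to its largest possible value $1$ as $d$ grows. The examples are the Gaussian layer and a natural random layer with a hot center. Our bound holds simultaneously for all weights of the next layer. These may depend on the first layer, differ by arbitrary orders of magnitude and be tuned to arbitrary precision. We know of no earlier result showing that the loss of such layers, or of any family of layers in general position, is unbounded.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the results and outlines the argument, and Section~\ref{sec:summary} summarizes them and lists what remains open. The proofs are in the appendix.

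\section{Preliminaries}\label{sec:prelim}
We follow the notation of \cite{hinz}. A layer $h\in\RL(d,n)$ is given by \emph{rows} $X_1,\dots,X_n\in\R^{d+1}$, each consisting of a weight vector and a bias, through
\[ h(x)_i=\langle X_i,(x,1)\rangle^+,\qquad x\in\R^d . \]
Neuron $i$ is \emph{active} at $x$ if $h(x)_i>0$. For a tuple $\mathbf h=(h_1,\dots,h_L)$ of composable layers, $\mathcal S_{\mathbf h}$ is the set of attained activation patterns. A \emph{region} is the set of inputs with a given pattern. Schl\"afli's bound states that
\begin{equation}\label{eq:schlaefli}
|\mathcal S_h|\le\tbinom n{\le d}:=\textstyle\sum_{j=0}^d\binom nj .
\end{equation}
Equality holds if $h$ is in \emph{general position}, meaning that any $d$ weight vectors and any $d+1$ rows are linearly independent. In asymptotic statements $d$ and $L$ are fixed and $n\to\infty$.

\begin{definition}
A neuron $g\in\RL(n,1)$ \emph{splits} a region of $h$ if $g\circ h$ is positive on part, but not all, of the region. The \emph{splitting number} of $h$ is the largest number of regions that one neuron splits,
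\[ \chi(h)=\max_{g\in\RL(n,1)}|\mathcal S_{(h,g)}|-|\mathcal S_h| . \]
We measure the \emph{composition loss} of $h$ by the ratio $|\mathcal S_h|/\chi(h)$.
\end{definition}

Equivalently, $\chi(h)$ is the largest number of regions crossed by the decision boundary of a linear classifier on the features $h$. Counts of boundary pieces are proposed as a complexity measure in \cite{piwek}.

\section{The size of the composition loss}\label{sec:main}
\subsection{Previous results}
The example in \cite[Section~4.1]{hinz} has $d=1$, $n=3$, four regions and $\chi(h)\le3$. Xie et al.~\cite{xie} also point out that a hyperplane need not cut all regions and discuss this under the name partition efficiency.

In the other direction, Mont\'ufar et al.~\cite{montufar} construct a layer that, followed by a linear map, sends $\lfloor n/d\rfloor^d$ boxes onto the same cube. One neuron splits all of them, and still does so after a small perturbation of the layer. Hence some layers in general position have bounded loss. By the same construction and \eqref{eq:schlaefli}, the maximal number of regions for $L$ layers of width $n$ is $\Theta(n^{dL})$.

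\subsection{Main result}
We consider two random layers with independent rows. In the \emph{Gaussian layer}, the rows are standard normal vectors. Other positive variances for weights and biases give the same splitting number, by rescaling. In the \emph{spherical layer}, the weight vectors are uniform on the unit sphere and all biases are $1$. All its neurons are active near the origin and all its hyperplanes bound the region of the origin, so it has a hot center of the kind proposed in \cite[Section~3.2.4]{hinz}. Both layers are almost surely in general position and have $(1+o(1))n^d/d!$ regions.

\begin{theorem}\label{thm:main}
There are numbers $\beta_d\in(0,1)$, $d\ge3$, with $\beta_d\to0$ as $d\to\infty$, such that
\begin{enumerate}[(a)]
\item the Gaussian layer satisfies $\E\chi(h)=O(n^{d-1+\beta_d})$ for every $d\ge3$,
\item the spherical layer satisfies $\E\chi(h)=O(n^{d-1+\beta_{d-1}})$ for every $d\ge4$.
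\end{enumerate}
Both bounds remain true if, after the layer is drawn, any of its rows are multiplied by $-1$.
\end{theorem}

The next proposition shows that the exponent $d-1$ cannot be lowered for any layer in general position, and that $\beta_d$ cannot be replaced by $0$ in (a).

\begin{proposition}\label{prop:lower}
Every layer in general position satisfies $\chi(h)\ge\binom{n-1}{\le d-1}$. For $d\ge2$, the Gaussian layer satisfies $\E\chi(h)=\Omega(n^{d-1+1/d})$.
\end{proposition}

Together these results give the worst-case loss up to a factor $O(n^{\beta_d})$.

\begin{corollary}\label{cor:loss}
For $d\ge3$, the largest composition loss of a layer $h\in\RL(d,n)$ in general position is at least $\Omega(n^{1-\beta_d})$ and at most $(1+o(1))\,n/d$.
\end{corollary}

\subsection{Consequences for the number of regions}
The framework of \cite{framework} and \cite{hinz} sees a first layer only through its \emph{dimension histogram}. This is the histogram of $\min(d,|s|)$ over $s\in\mathcal S_h$, where $|s|$ is the number of active neurons. The largest conceivable one consists of $\binom n{\le d}$ regions of dimension $d$. If it is attained, then even the exact activation histogram join yields nothing better than $\binom n{\le d}^L$ for $L$ layers of width $n$.

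\begin{corollary}\label{cor:regions}
Let $h_1$ be one of the two random layers of Theorem~\ref{thm:main}, and let $\beta$ be the corresponding number $\beta_d$ or $\beta_{d-1}$. With probability tending to one, $h_1$ has the largest conceivable dimension histogram. Nevertheless, for every $L\ge2$,
\[ \E\max_{h_2,\dots,h_L\in\RL(n,n)}|\mathcal S_{(h_1,\dots,h_L)}|=O\big(n^{-1+\beta}\big)\cdot\tbinom n{\le d}^L . \]
\end{corollary}

Thus no training of the later layers reaches the maximal order $n^{dL}$ while the first layer stays at such an initialization. A hot center together with an optimal dimension histogram is not enough.

\subsection{Idea of the proof}
We count the zeros of a second-layer pre-activation along the lines of the first-layer arrangement. On such a line it is a linear spline with about $n$ knots. The difficulty is that its $n$ coefficients are chosen after the knots are known. They suffice to produce about $n$ zeros on any one line, so we must show that this cannot be done on many lines at once.

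We cut the lines into windows with about $K$ knots each and round the coefficients to $K^{O(1)}$ values. The rounded coefficients reveal only $O(\log K)$ bits per row. So if the rows are exposed one by one, all but a small constant fraction still have a polynomially bounded conditional density. Its projection to a typical line is very smooth, and the knots of these rows behave like fresh random points. Repeating this with the remaining rows splits the spline into parts of geometrically decreasing influence, each of which looks random on its own. Finally, a spline with many zeros in a window has a scale at which they form clusters with few possible arrangements. The first part is too irregular to be nearly polynomial on all these clusters, and the other parts are too small to compensate.

Several tools are borrowed. The row-by-row exposure adapts the extraction of block sources from sources of high min-entropy \cite{nz}. The smoothness of typical projections is a discrete form of the projection theorems described in \cite{mattila}. The count of clusters is an argument of Peierls type \cite{peierls}. We also use Esseen's inequality \cite{esseen}: there is an absolute constant $C$ such that every real random variable $S$ satisfies
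\begin{equation}\label{eq:esseen}
\sup_{x}\Prob(|S-x|\le1)\le C\int_{-1}^1|\E e^{i\xi S}|\,d\xi .
\end{equation}

\section{Summary}\label{sec:summary}
The example of composition loss in \cite{hinz} can be improved from a constant factor to $n^{1-\beta_d}$, and for layers in general position it cannot be improved beyond order $n$; see Table~\ref{tab}. The nearly extremal layers are ordinary random initializations, with or without a hot center.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Layer & Composition loss & Reference\\\hline\hline
perturbed folding layer & $O(1)$ & from \cite{montufar}\\\hline
one example with $d=1$, $n=3$ & $\ge4/3$ & \cite{hinz}\\\hline
Gaussian, $d\ge3$ & $\Omega(n^{1-\beta_d})$ & Theorem~\ref{thm:main}\\\hline
spherical (hot center), $d\ge4$ & $\Omega(n^{1-\beta_{d-1}})$ & Theorem~\ref{thm:main}\\\hline
any layer in general position & $\le(1+o(1))\,n/d$ & Proposition~\ref{prop:lower}\\\hline
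\end{tabular}
\caption{Bounds on $|\mathcal S_h|/\chi(h)$. For the random layers they hold in probability.}\label{tab}
\end{table}

Our results concern given first layers and do not lower the maximum over all weights. The proof does not cover $d=2$, or $d=3$ for the spherical layer. For small $d$ it gives values of $\beta_d$ very close to $1$, and the exact exponent for fixed $d$ remains open.

\appendix
\section{Reductions and lower bounds}
\subsection{Reduction to great circles}
Let $X=(X_1,\dots,X_n)$ be $n>d$ vectors in $\R^{d+1}$, any $d+1$ of them independent. The hyperplanes $X_i^\perp$ cut the unit sphere into spherical polytopes, called cells. For a set $t$ of $d-1$ indices, let $P_t$ be the plane orthogonal to the corresponding rows and $\mathcal C_t$ its unit circle. The edges of the cells are arcs of these circles. Consider the functions
\begin{equation}\label{eq:f}
f(x)=\textstyle\sum_ia_i|\langle X_i,x\rangle|+\text{a linear function of }x .
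\end{equation}
Let $\zeta(X)$ be the maximum, over all such $f$, of the number of edges at whose endpoints $f$ has strictly opposite signs. By perturbation we may take $f$ \emph{generic}: all $a_i$ are nonzero and $f$ vanishes at no vertex. The number in question is then the total number of zeros of $f$ on the circles $\mathcal C_t$. Note that $\zeta$ is invariant under nonzero scalings of the rows and does not decrease when rows are added.

\begin{proposition}\label{prop:zeta}
For every $\eps\in(0,\frac14]$ there is a constant $C_\eps$ with the following property. If $d\ge3$, $0<\kappa\le1-\eps$ and $(1-\kappa)(d-2)\ge C_\eps\kappa$, then independent standard normal rows satisfy $\E\zeta(X)=O(n^{d-\kappa+3\eps\kappa})$.
\end{proposition}

This is proved in Appendices~\ref{sec:window} and~\ref{sec:gauss}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a neuron that splits $\chi(h)$ regions. After lowering its bias slightly, its pre-activation takes both signs on each of them. Since $z^+=(z+|z|)/2$, the homogeneous extension of the pre-activation has the form \eqref{eq:f}, and we may perturb it to be generic. Different regions correspond to different cells. On each cell $f$ is linear and the edge graph is connected, so a cell on which $f$ takes both signs has an edge with a sign change. An edge lies in $2^{d-1}$ cells. Hence $\chi(h)\le2^{d-1}\zeta(X)$, whatever the signs of the rows.

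Proposition~\ref{prop:zeta} now gives (a) with exponent $\beta_d=1-\kappa(1-3\eps)$. For every $d\ge3$ we can take $\eps=\frac14$ and a small $\kappa$, so $\beta_d<1$. For every $\eps$ and all large $d$ we can take $\kappa=1-\eps$, so $\beta_d\le4\eps$.

For (b), write $X_i=(\xi_i,1)$. Every edge lies in some $X_i^\perp$, so $\zeta(X)$ is at most the sum of the values of $\zeta$ for the $n$ arrangements induced on these hyperplanes. On $X_1^\perp=\{(x,-\langle\xi_1,x\rangle):x\in\R^d\}$, row $j$ acts as $x\mapsto\langle\xi_j-\xi_1,x\rangle$. Given $\xi_1$, the directions of the chords $\xi_j-\xi_1$ are independent. By the inscribed angle theorem, their density with respect to the uniform distribution is $2^{d-1}\cos^{d-2}\alpha\le2^{d-1}$, where $\alpha<\pi/2$ is the angle to $-\xi_1$. Rejection sampling therefore finds $n-1$ such directions among $2^dn$ standard normal vectors in $\R^d$, except with probability $e^{-\Omega(n)}$. By monotonicity and Proposition~\ref{prop:zeta} for $d-1$, we get $\E\zeta(X)=n\cdot O(n^{d-2+\beta_{d-1}})$.
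\end{proof}

\subsection{Proofs of the remaining statements}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The other hyperplanes cut the first one into $\binom{n-1}{\le d-1}$ parts. Each part is a facet of its own region on the active side. For small $\eta>0$, the pre-activation $h(x)_1-\eta$ splits all these regions.

For the second claim let $k=\lceil n^{1/d}\rceil$. For $1\le j\le k$, call a neuron \emph{$j$-adapted} if, within the cube $[0,1]^d$, it is inactive for $x_1\le(j-1)/k$ and active for $x_1\ge j/k$. This has probability $\Omega(k^{-d})$, uniformly in $j$: it suffices that the first weight lies in $[1,2]$ and the other $d$ parameters lie in suitable intervals of length $\Omega(1/k)$. From the first half of the neurons choose a $j$-adapted one for each $j$ that has one. Number them $i_1,\dots,i_r$ by increasing $j$. Then $\E r=\Omega(k)$.

Let $N$ count the lines that are cut out by $d-1$ hyperplanes of the second half and pass through the interiors of both faces $x_1=0$ and $x_1=1$. Then $N$ is independent of $r$ and $\E N=\Omega(n^{d-1})$. The arrangement induced on hyperplane $i_q$ has at least $N$ vertices in the open cube. Each is the lowest point of its own part in a generic direction. So at least $N$ regions on the active side of $i_q$ have a facet in that hyperplane which meets the open cube. Exactly $q$ of the chosen neurons are active on these regions, so different $q$ give different regions.

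For each such region fix a point of the facet and a point of the region, both in the open cube. Consider $-1+\sum_q(-1)^{q+1}M_qh(x)_{i_q}$. Choose $M_1,M_2,\dots$ successively so large that this function has sign $(-1)^{q+1}$ at the region points for $q$ and at the facet points for $q+1$. The later terms vanish at these points. All the regions are then split, so $\chi(h)\ge rN$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regions}]
For the Gaussian layer, the numbers $\langle X_i,(x,1)\rangle$ have $O(n^d)$ sign vectors, each with at most $d$ zeros. Multiplying the rows by independent random signs preserves their law. So with probability $1-n^{O(1)}2^{-n}$, every sign vector has at least $d$ positive entries. For the spherical layer, apply this argument to $\langle\xi_i,x\rangle$, $x\ne0$.

A region of $h_1$ that is split by $k$ neurons of $h_2$ carries at most $\binom k{\le d}\le1+\frac kn\binom n{\le d}$ patterns of $h_2$. The numbers $k$ sum to at most $n\chi(h_1)$. Using \eqref{eq:schlaefli} for the later layers,
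\[ |\mathcal S_{\mathbf h}|\le\big(1+\chi(h_1)\big)\tbinom n{\le d}^{L-1}, \]
and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Results for a single window}\label{sec:window}
\subsection{Statement}
Fix $\eps\in(0,\frac14]$ and an integer $D\ge1$, and let $K$ be a large power of two. Constants $c,C>0$ may depend on $\eps$, $D$ and constants chosen earlier, but not on $K$. In this appendix a \emph{polynomial} has degree at most $D+2$ unless stated otherwise, and a \emph{polynomial density} has degree at most $D$. Dyadic intervals are half-open.

A \emph{configuration} $\mu$ is a finite set of \emph{atoms} $(b_i,y_i)$ with weights $b_i\ne0$ and distinct positions $y_i\in[0,1)$. Its \emph{spline} is $f_\mu(z)=\sum_ib_i(z-y_i)^+$. On any interval, the atoms outside that interval contribute an affine function.

\begin{definition}
A random configuration is \emph{ideal} if it consists of the terms with $b_i\ne0$ of a finite random sequence $(b_i,y_i)$ in which, given $b_i$ and all earlier terms, $y_i$ has a polynomial density $p_i$.

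A configuration is \emph{crowded} if the following hold.
\begin{enumerate}[(C1)]
\item It has at most $2K$ atoms, all with $|\log|b_i||\le K^{12}$. Every dyadic interval $U$ with $|U|\ge K^{\eps-1}$ contains at least $K|U|/2$ atoms.
\item There is a set $Z$ that meets at least $K^{2\eps}$ dyadic intervals of length $1/K$ such that, for every interval $I$, the spline is within $K^{-1}|I|\max_{y_i\in I}|b_i|$ of an affine function on $Z\cap I$. An empty maximum is $0$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:window}
There are $\delta=\delta(\eps,D)\in(0,\frac14]$ and, for all large $K$, a class of \emph{regular} configurations with the following properties.
\begin{enumerate}[(a)]
\item An ideal configuration is regular with probability at least $1-K^{-10}$.
\item Every crowded configuration has a probability measure $\pi$ on its atoms for which the following is impossible: it is partitioned into $\mu_0,\dots,\mu_{j^*}$ with $1\le j^*\le7\log_2K$, each $\mu_j$ with $j<j^*$ is regular with $\pi(\mu_j)\le\delta^j$, and $\pi(\mu_{j^*})\le K^{-4}$.
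\end{enumerate}
\end{proposition}

\subsection{Regular configurations}
A \emph{frame} consists of a dyadic interval $U$ and powers of two $r\ge1/K$ and $\theta$, with $T:=|U|/r\ge K^\eps$ and $|\log\theta|\le K^{13}$. There are $K^{O(1)}$ frames. To view a configuration in a frame, discard the atoms outside $U$, rescale $U$ to $[0,T)$ and divide the weights by $\theta$. This preserves the approximation in (C2). An ideal configuration stays ideal, and its densities satisfy $p_i\le C/T$ and $|p_i'|\le C/T^2$, since all norms on polynomials of bounded degree are equivalent.

In a frame, an atom is \emph{heavy} if $|b_i|>1$ and \emph{light} otherwise. The \emph{mass} of $\mu$ is $B(\mu)=\sum_i\min(1,b_i^2)$. For an interval $A$ and $y\in A$, let $\psi_A(y)$ be the component of $\mathbf 1_{[y,\infty)}$ in $L^2(A,dz/|A|)$ orthogonal to the polynomials of degree at most $D+1$. Define the \emph{energy}
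\[ E_A(\mu)=\#\{\text{heavy atoms in }A\}+\Big\|\sum_{\text{light atoms in }A}b_i\psi_A(y_i)\Big\|^2 . \]
Integrating once shows that
\begin{equation}\label{eq:energy}
\text{on $A$, the spline of the light atoms is within $|A|\sqrt{E_A(\mu)}$ of a polynomial.}
\end{equation}
If $E_A(\mu)<1$, then $A$ has no heavy atom and \eqref{eq:energy} holds for $f_\mu$ itself.

\begin{lemma}\label{lem:product}
Consider an ideal sequence in a frame and $k$ disjoint intervals $A$. For each $A$ let $Y_A\ge0$ be an adapted process that starts at $0$ and changes in step $i$ only if $y_i\in A$. Suppose that its expected change, given $b_i$ and the past, is at most $\rho\min(1,b_i^2)$. Then for $B_0,u>0$ the final values satisfy
\[ \Prob\big(B(\mu)\le B_0\text{ and }Y_A\ge u\text{ for all }A\big)\le(\rho B_0/u)^k . \]
\end{lemma}
\begin{proof}
Stop before the first step that would take the current mass $B$ above $B_0$, and put $Z_A=Y_A+\rho(B_0-B)$. In one step, $Z_A$ becomes $Z_A^0+\Delta_A$, where $Z_A^0=Z_A-\rho\min(1,b_i^2)\ge0$ and at most one $\Delta_A$ is nonzero. The conditional expectation of the new product is
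\[ \prod_AZ_A^0+\sum_A\E\Delta_A\prod_{A'\ne A}Z^0_{A'}\le\prod_AZ_A . \]
So $\prod_AZ_A$ is a supermartingale starting at $(\rho B_0)^k$. Apply Markov's inequality.
\end{proof}

The lemma applies to $Y_A=E_A$ with $\rho=C|A|/T$. Indeed $\|\psi_A\|\le1$, and $\int_A\psi_A(y)p(y)\,dy=0$ whenever $p$ has degree at most $D$ on $A$, so the cross terms have mean zero.

A family of $k\ge K^{\eps/2}$ dyadic subintervals of $[0,T)$ with a common length $\ell\ge1$ is \emph{$\lambda$-clustered} if at most $\lambda k$ dyadic subintervals of $[0,T)$ contain a member of the family. It is the set of leaves of a binary tree with at most $\lambda k$ nodes. So there are at most $4^{\lambda k}$ such families of size $k$. Our first requirement is the following.
\begin{enumerate}
\item[(R1)] In every frame and for every integer $1\le\lambda\le K$, every $\lambda$-clustered family of intervals of length $\ell$ has a member with $E_A(\mu)\le C_14^\lambda\ell\,(B(\mu)+1)/T$.
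\end{enumerate}
Apply Lemma~\ref{lem:product} with $B_0\in\{1,2,4,\dots,2K\}$ and $u=2\cdot4^\lambda\rho B_0$, and take a union bound. For a suitable $C_1=C_1(D)$, the probability that an ideal configuration has at most $2K$ atoms and violates (R1) is at most $K^{O(1)}2^{-K^{\eps/2}}$.

Put $\lambda(Q)=\lceil(\log_2Q+3)/\eps\rceil$. Choose powers of two $\sigma<1<R_0$, and then $v\in(0,\frac18]$, such that
\begin{equation}\label{eq:constants}
3D\sigma^\eps\le\tfrac1{10},\qquad(2D+6)R_0^{-\eps}\le\tfrac1{10},\qquad5C_14^{\lambda(10R_0)}R_0v<1 .
\end{equation}
Let $C_2=(D+3)R_0^{D+2}$ and $C_0=(C_2+1)(R_0+2)$. Fix an integer $m$ with
\begin{equation}\label{eq:m}
(m-D-3)\,\eps/4>(D+3)^2+8/\eps .
\end{equation}
Let $R\ge R_0$ be a power of two, large in terms of all these constants. A \emph{block} is a dyadic interval of length $R$. A block is \emph{flat} for $\mu$ if it contains integers $z_1<\dots<z_m$ with gaps at least $R^{\eps/2}$ such that, for some polynomial $q$,
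\begin{equation}\label{eq:flat}
|f_\mu(z_l)-q(z_l)|\le C_0+K^{-1/2}M\ \text{ for all }l,\qquad M=\max_{z_1\le y_i\le z_m}|b_i| .
\end{equation}
\begin{enumerate}
\item[(R2)] In every frame with $vT/2\le B(\mu)\le4vT$ there is a union $\Sigma$ of at most $3D$ dyadic intervals of length $\sigma T$ such that no $\lambda(3R)$-clustered family consists of flat blocks disjoint from $\Sigma$.
\end{enumerate}
A configuration is \emph{regular} if it has more than $2K$ atoms or satisfies both (R1) and (R2).

\subsection{Ideal configurations are regular}
\begin{proof}[Proof of Proposition~\ref{prop:window}(a)]
It remains to treat (R2). Fix a frame. All events below are intersected with the event that there are at most $2K$ atoms and $vT/2\le B\le4vT$, where $B=B(\mu)$. After $R$ we choose, in this order, a large integer $V$, a small $\eta>0$, the number $\Lambda=\eta^{-V-1}$ and a large power of two $J\ge\max(\Lambda^2,1/\sigma)$.

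\emph{Step 1: uniformly distributed atoms.} Cut $[0,T)$ into $J$ equal \emph{pieces}. Using independent randomness, declare an atom in the piece $P$ \emph{plain} with probability $\inf_Pp_i/p_i(y_i)$. Given $b_i$ and the past, a plain atom is uniform in its piece. The other atoms have a sub-probability density that is at most $C/(JT)$ and has degree at most $D$ on each piece.

Let $\hat\mu$ consist of the plain atoms with $|b_i|\ge K^{-2}$, where $|b_i|$ is replaced by $\min(|b_i|,\Lambda)$ and then rounded down to an integer power of $1+1/J$. Call the new weights $\hat b_i$. Let $\check\mu$ consist of the atoms with $K^{-2}\le|b_i|\le\Lambda$, with weight $b_i-\hat b_i$ if plain and $b_i$ otherwise. For these atoms $(b_i-\hat b_i)^2\le\min(1,b_i^2)/J$. So Lemma~\ref{lem:product} applies to $E_A(\check\mu)$ with $\rho=C|A|/(JT)$ for blocks $A$.

The function $\phi=\sum_i\min(1,b_i^2)p_i\ge0$ has degree at most $D$ and integral $B$. Let $\Sigma$ cover the points within $\sigma T$ of the real parts of its roots. Comparing linear factors gives $\phi\ge(\sigma/2)^DB/T$ outside $\Sigma$.

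Let $Y_P$ be the mass of the plain atoms in $P$, and let $\bar Y_P=\frac TJ\sum_i\min(1,b_i^2)\inf_Pp_i$. For $P$ outside $\Sigma$ and large $J$ we have $\bar Y_P\ge(\sigma/2)^DvT/(4J)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the process $\exp(\bar Y_P/2-Y_P)$ is a supermartingale. Hence $Y_P\ge\bar Y_P/2-\sqrt T$ for all $P$, except with probability $Je^{-\sqrt T}$. In that case every piece outside $\Sigma$ is \emph{full}, which means that $\hat\mu$ has mass at least $v'T/J$ in it, where $v'=(\sigma/2)^Dv/40$.

\emph{Step 2: four reasons for flatness.} For integers $x_1<\dots<x_{D+4}$ in a block $A$, put
\[ \Psi(y)=\sum_lc_l(x_l-y)^+,\qquad c_l=\prod_{l'\ne l}(x_l-x_{l'})^{-1}. \]
The divided difference $\sum_lc_lq(x_l)$ vanishes for every polynomial $q$, so $\Psi$ vanishes outside $[x_1,x_{D+4}]$. Between consecutive nodes, $-\Psi'$ is the coefficient of $z^{D+3}$ in the interpolant of the data $0,\dots,0,1,\dots,1$. This interpolant is not constant, and its derivative has $D+2$ roots by Rolle's theorem. So the coefficient is nonzero. Up to translation there are finitely many $\Psi$, and thus $|\Psi'|\ge c$ between the nodes.

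Call a heavy atom $i$ in $A$ \emph{lucky} if fewer than $V$ heavy atoms fell into $A$ before it and, for some subset $\mathcal H$ of these and some $\Psi$,
\[ y_i\in[x_1,x_{D+4}],\qquad\Big|b_i\Psi(y_i)+\sum_{j\in\mathcal H}b_j\Psi(y_j)\Big|\le\sqrt\eta\,|b_i| . \]
Given $b_i$ and the past, the lucky positions have measure at most $C\sqrt\eta$, with $C$ independent of $\eta$. So Lemma~\ref{lem:product} applies to the number of lucky atoms with $\rho=C\sqrt\eta/T$.

We claim that a flat block $A$ in a full piece has one of the following properties.
\begin{enumerate}[(i)]
\item $E_A(\mu)\ge V$.
\item $A$ contains a lucky atom.
\item $E_A(\check\mu)\ge R^{-2}$.
\item The piece of $A$ is full, and $f_{\hat\mu}$ is within $C_0+3$ of a polynomial at $m$ integers of $A$ with gaps at least $R^{\eps/2}$.
\end{enumerate}
Suppose that (i) and (iii) fail, and take $z_l$ and $M$ from \eqref{eq:flat}. Assume first that $M\le\Lambda$. Then the bound in \eqref{eq:flat} is at most $C_0+1$. The spline $f_{\check\mu}$ is within $1$ of a polynomial on $A$, and the atoms in $A$ with $|b_i|<K^{-2}$ contribute at most $2R/K$. This gives (iv).

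Now assume that $M>\Lambda$, and use the nodes $z_1,\dots,z_{D+3},z_m$. We have $\sum_ib_i\Psi(y_i)=\sum_lc_lf_\mu(x_l)$. By \eqref{eq:flat} and \eqref{eq:energy}, the heavy atoms in $[z_1,z_m]$ satisfy
\[ \Big|\sum b_i\Psi(y_i)\Big|\le C(1+K^{-1/2}M)\le2C\eta^{V+1}M, \]
with $C$ independent of $\eta$. There are fewer than $V$ of them. So for some $1\le j\le V$ none has $\eta^{j+1}M<|b_i|\le\eta^jM$. The sum over those with $|b_i|>\eta^jM$ then has absolute value at most $C'\eta^{j+1}M$. For small $\eta$, the last of them to arrive is lucky. This proves the claim.

\emph{Step 3: probabilities.} Let $p_*=2^{-8\lambda(3R)-8}\ge cR^{-8/\eps}$. For each of (i), (ii) and (iii), Lemma~\ref{lem:product} shows that $k$ given blocks all have the property with probability at most $p_*^k$, once $V$, $\eta$ and $J$ are chosen suitably. For (iv) we prove the bound $e^{O(\log^2K)}p_*^k$.

The \emph{type} of an atom of $\hat\mu$ is its piece together with its weight $\hat b_i$. There are $O(\log K)$ types. We may generate the process by preparing an independent list of uniform positions for each type and taking the next entry whenever that type occurs. Then $\hat\mu$ consists of initial segments of the lists. There are $e^{O(\log^2K)}$ choices for their lengths, and the lengths determine which pieces are full.

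Fix lengths for which the pieces of the given blocks are full. Replace each length by an independent Poisson variable with that mean. These variables all equal their means with probability $e^{-O(\log^2K)}$, so it suffices to prove the bound $p_*^k$ in the Poisson model. There, different blocks are independent. The atoms of a given block form a Poisson process with intensity $\nu(db)\,dy$, where $\int\min(1,b^2)\,d\nu\ge v'$.

For an interval $[z-g,z)$ in the block with $g\ge1$, the sum $S=\sum_{z-g\le y_i<z}\hat b_i(z-y_i)$ satisfies
\[ |\E e^{i\xi S}|=\exp\Big(-g\int\Big(1-\frac{\sin\xi bg}{\xi bg}\Big)\nu(db)\Big)\le\exp\big(-cv'g\min(1,\xi^2g^2)\big). \]
By \eqref{eq:esseen}, $S$ lies within $C_0+4$ of any given number with probability at most $Cg^{-3/2}$. Here and in the next paragraph, $C$ does not depend on $R$, $V$, $\eta$ or $J$.

Fix $z_1,\dots,z_m$. The polynomial in (iv) is determined by its differences from $f_{\hat\mu}$ at $z_1,\dots,z_{D+3}$. Round these to multiples of $R^{-D-2}/(D+3)$. By Lagrange's formula this changes the polynomial by at most $1$ on the block, and it leaves $CR^{(D+2)(D+3)}$ choices. For each choice, the polynomial is determined by the atoms to the left of $z_{D+3}$. Expose the remaining gaps from left to right. The condition at $z_l$ holds with conditional probability at most $C(z_l-z_{l-1})^{-3/2}$. Summing over all $z_1,\dots,z_m$ bounds the probability of (iv) for one block by
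\[ CR^{(D+3)^2}\big(CR^{-\eps/4}\big)^{m-D-3}. \]
By \eqref{eq:m}, this is at most $p_*$ for large $R$.

Among $k$ flat blocks in full pieces, at least $k/4$ share one of the four properties. So (R2) fails in our frame with probability at most
\[ Je^{-\sqrt T}+e^{O(\log^2K)}\sum_{k\ge K^{\eps/2}}4^{\lambda(3R)k}\,2^k\,p_*^{k/4}=Je^{-\sqrt T}+e^{O(\log^2K)}\sum_{k\ge K^{\eps/2}}2^{-k}. \]
A union bound over the frames completes the proof.
\end{proof}

\subsection{Crowded configurations}
\begin{proof}[Proof of Proposition~\ref{prop:window}(b)]
Let $\mu$ be crowded. Call an interval \emph{occupied} if it meets $Z$. For a dyadic interval $U$ and a power of two $r\in[1/K,|U|]$, let $N(U,r)$ count the occupied dyadic subintervals of $U$ of length $r$. Choose $(U,r)$ to maximize $N(U,r)(r/|U|)^\eps$, and put $N=N(U,r)$ and $T=|U|/r$. Comparison with $([0,1),1/K)$ gives $T\ge N\ge K^\eps$.

By (C1), $U$ contains at least $T/2$ atoms. Doubling $\theta$ reduces the mass by a factor of at most $4$. So there is a frame $(U,r,\theta)$ with $vT\le B(\mu)\le4vT$. We work in this frame. Put $\pi(i)=\min(1,b_i^2)/B(\mu)$ for atoms in $U$, and $\pi(i)=0$ for the others.

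There are $N$ occupied unit intervals. By maximality, a dyadic interval of length $\sigma T$ contains at most $\sigma^\eps N$ of them, and at most $2^{-\eps j}N$ dyadic intervals of length $2^j$ are occupied. For $k\ge N/Q$ we have $\sum_{j\ge0}\min(k,2^{-\eps j}N)\le\lambda(Q)k$. Hence, for $1\le Q\le K^{\eps/2}$,
\begin{equation}\label{eq:cluster}
\text{any $N/Q$ or more occupied dyadic intervals of one length $\ell\ge1$ are $\lambda(Q)$-clustered.}
\end{equation}

Suppose that a partition as in (b) exists. Then $\pi(\mu_0)\ge\frac12$, so (R2) provides a set $\Sigma$ for $\mu_0$. Call a dyadic interval $A$ of length $R_0$ \emph{good} if it avoids $\Sigma$, contains at least $2D+6$ occupied unit intervals and has $E_A(\mu_0)<1$. By \eqref{eq:constants}, each of the first two conditions excludes at most $N/10$ occupied unit intervals. The same holds for the third: by (R1), \eqref{eq:constants} and \eqref{eq:cluster}, it fails for fewer than $N/(10R_0)$ occupied intervals. So at least $0.7N$ occupied unit intervals lie in good intervals.

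At most $R^{-\eps}N$ blocks are occupied. Those with fewer than $R^\eps/(10R_0)$ good intervals account for at most $N/10$ of these unit intervals. Thus at least $0.6N/R$ blocks contain at least $R^\eps/(10R_0)$ good intervals each.

For $1\le j<j^*$ we have $B(\mu_j)\le\delta^jT$. By (R1) and \eqref{eq:cluster}, fewer than $N/(10Rj^2)$ occupied blocks have $E_A(\mu_j)>e_j$, where
\[ e_j=C_14^{\lambda(10Rj^2)}R(\delta^j+1/T)\le Cj^{4/\eps}(\delta^j+K^{-\eps}). \]
Choose $\delta$ so small that $\sum_{1\le j<j^*}R\sqrt{e_j}<1$ for large $K$. After discarding these blocks, at least $N/(3R)$ remain. Moreover $B(\mu_{j^*})\le K^{-3}$, so the absolute weights of $\mu_{j^*}$ sum to at most $2/K$. By \eqref{eq:energy}, $f_\mu-f_{\mu_0}$ is within $2$ of a polynomial on each remaining block, and all heavy atoms of the block belong to $\mu_0$.

We show that each remaining block is flat for $\mu_0$. As $R$ is large, it contains $m$ good intervals whose left endpoints $z_1<\dots<z_m$ have gaps at least $R^{\eps/2}$. Define $M$ for $\mu_0$ as in \eqref{eq:flat}. All weights of $\mu$ in $I=[z_1,z_m+R_0)$ have absolute value at most $\max(1,M)$. By (C2) there is a polynomial $q$ with
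\[ |f_{\mu_0}-q|\le2+e\ \text{ on }Z\cap I,\qquad e=R\max(1,M)/K . \]
On each of the $m$ good intervals, $f_{\mu_0}-q$ is within $R_0$ of a polynomial. That polynomial is bounded by $R_0+2+e$ at $D+3$ points of $Z$ with mutual distances at least $1$. By Lagrange's formula it is bounded by $C_2(R_0+2+e)$ on the whole interval. Hence
\[ |f_{\mu_0}(z_l)-q(z_l)|\le R_0+C_2(R_0+2+e)\le C_0+K^{-1/2}M . \]
The remaining blocks are therefore flat. They avoid $\Sigma$ and are $\lambda(3R)$-clustered by \eqref{eq:cluster}. This contradicts (R2).
\end{proof}

\section{Results for Gaussian rows}\label{sec:gauss}
\subsection{Windows}
We now prove Proposition~\ref{prop:zeta}. Let $D=\lceil60/\eps\rceil$, take $\delta$ from Proposition~\ref{prop:window}, and put
\[ \delta'=\delta/12,\qquad C_\eps=8(25+60/\delta'). \]
These numbers do not depend on $d$. From now on, other constants may depend on $d$ and $\kappa$, and $n$ is large. Let $K$ be the power of two in $[n^\kappa,2n^\kappa)$, and put
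\[ W=\lceil2n/K\rceil\ge n^{1-\kappa}\ge n^\eps,\qquad H=K^{60/\delta'},\qquad\mathcal M=\{0\}\cup\{\pm e^{j/K^3}:j=0,1,\dots,2K^{14}\}. \]

Reserve the rows with index in $G=\{1,\dots,W\}$. The other rows are \emph{free}, and $\mathcal N$ is their index set. We use only the circles $\mathcal C_t$ with $t\subset G$. Cut each into $W$ equal arcs, called \emph{windows}, in a way that depends only on the rows in $t$. Averages over $t$ and over windows $\omega$ are uniform. The hyperplane of a free row crosses exactly a fraction $2/W$ of the windows.

Parametrize the directions in a window by $e_1+\tau(y-\frac12)e_2$, $y\in[0,1)$. Here $e_1,e_2$ is an orthonormal basis of $P_t$ and $\tau=2\tan(\pi/W)$. If $u_i=\langle X_i,e_1\rangle$ and $s_i=\langle X_i,e_2\rangle$, then row $i$ vanishes at $y_i=\frac12-u_i/(\tau s_i)$. For a coefficient vector $a$, let $\mu_\omega(a)$ consist of the atoms $(a_i|s_i|,y_i)$ with $i\in\mathcal N$, $a_i\ne0$ and $y_i\in[0,1)$. Between consecutive crossings of reserved rows, the function \eqref{eq:f} equals $2\tau f_{\mu_\omega(a)}$ plus an affine function of $y$.

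\begin{lemma}\label{lem:typical}
With probability $1-O(1/K)$ the following hold.
\begin{enumerate}[(a)]
\item In every window, the positions of the free rows satisfy the two counting conditions in (C1), at most $\log^2n$ of them lie in any dyadic interval of length $1/K$, and $|\log|s_i||\le K/4$.
\item For any $n^2K^{-10}$ or fewer pairs of free rows, the fraction of windows crossed by both rows of some pair is at most $K^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the reserved rows, the positions $y_i$ in a window are independent, with density $(1+o(1))K/n$ on $[0,1)$, and each $s_i$ is standard normal. So (a) follows from Chernoff's bound and a union bound.

For (b), fix two free rows $i,j$ and let $\alpha$ be their angle. Let $\phi_{ij}$ be the fraction of windows that both cross, and $\mathcal E_t$ the event that they cross a common window of $\mathcal C_t$. Then $\phi_{ij}\le\frac2W\avg_t\mathbf 1_{\mathcal E_t}$. On $\mathcal E_t$, the projections of the two normalized rows to $P_t$ span an area of at most $2\pi/W$.

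Condition on $X_i,X_j$ and represent the uniform plane $P_t$ as the row space of a standard normal $2\times(d+1)$ matrix $\Gamma$. The area equals $\sin\alpha\,|\det\Gamma_0|/\det(\Gamma\Gamma^\top)^{1/2}$, where $\Gamma_0$ is a standard normal $2\times2$ matrix. The row space is independent of $\Gamma\Gamma^\top$, so we may condition on $\det(\Gamma\Gamma^\top)\le1$. Since $|\det\Gamma_0|$ is exponentially distributed, we get $\Prob(\mathcal E_t\mid X_i,X_j)\le C/(W\sin\alpha)$.

As $d\ge3$, we have $\E\sin^{-2}\alpha<\infty$. Hence $\Prob(\mathcal E_t\cap\mathcal E_{t'})$ is $O(W^{-2})$ for disjoint $t,t'$. It is $O(W^{-1})$ for the other pairs, which form a fraction $O(W^{-1})$. So $\E\phi_{ij}^2=O(W^{-4})$, and with probability at least $1-1/K$ we have $\sum_{i\ne j}\phi_{ij}^2\le CKn^2W^{-4}$. By the Cauchy--Schwarz inequality, any $n^2K^{-10}$ of the $\phi_{ij}$ then sum to $O(K^{-5/2})$.
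\end{proof}

\subsection{Projections of bounded densities}
Let $\gamma$ be the standard normal distribution on $\R^{d+1}$.

\begin{lemma}\label{lem:smooth}
With probability at least $1-1/K$, the reserved rows have the following property. Let $(c_j,Y_j)$ be any random sequence of at most $n$ elements of $\mathcal M\times\R^{d+1}$. Suppose that the $j$-th term has conditional density $\varphi_j$ given the earlier ones, with respect to the product of the uniform distribution on $\mathcal M$ and $\gamma$. Keep the terms with $\varphi_j(c_j,Y_j)\le H$, and form in each window the configuration with rows $Y_j$ and coefficients $c_j$. Then the expected fraction of windows in which it is not regular is at most $2K^{-10}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the rough part.} Norms in this step refer to $\gamma$. Let $\Pi_t$ be the conditional expectation given the projection to $P_t$. Let $O_x$ be the Ornstein--Uhlenbeck operator, which multiplies Hermite polynomials of degree $k$ by $e^{-xk}$. The operator $\Theta=(\mathrm{Id}-O_{1/W})^d$ is self-adjoint and commutes with every $\Pi_t$.

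Let $\alpha=\alpha_{tt'}$ be the smallest principal angle between $P_t$ and $P_{t'}$. Let $\psi,\psi'$ be functions of the projections to these two planes, both bounded by $1$. Expanding in Hermite polynomials along the principal vectors shows that their components of degree $k$ have correlation at most $\cos^k\alpha$ in absolute value. Hence
\begin{equation}\label{eq:gram}
|\langle\Theta\psi,\Theta\psi'\rangle|\le\sup_k\min(1,k/W)^{2d}e^{-k\alpha^2/2}\le\min\big(1,C(W\alpha^2)^{-2d}\big).
\end{equation}

A fraction $O(W^{-l})$ of the pairs $t,t'$ have $|t\cap t'|=l$. Given their common rows, $P_t$ and $P_{t'}$ are independent uniform planes in a space of dimension $d+1-l$. Covering one circle by $O(1/x)$ arcs of length $x$ gives $\Prob(\alpha<x)=O(x^{d-2-l})$ for $x\le1$. Taking $x=W^{-1/4}$, we see that the right side of \eqref{eq:gram}, averaged over $t,t'$, has expectation $O(W^{-(d-2)/4})$. So with probability at least $1-1/K$ this average is at most $\Delta^2:=CKW^{-(d-2)/4}$. Assume this from now on. By the choice of $C_\eps$ we have $H\Delta\le K^{-24}$.

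For any $F\in L^2(\gamma)$, put $\psi_t=\operatorname{sign}(\Theta\Pi_tF)$. Then
\begin{equation}\label{eq:rough}
\avg_t\|\Theta\Pi_tF\|_1=\big\langle F,\avg_t\Theta\psi_t\big\rangle\le\Delta\|F\|_2 .
\end{equation}

\emph{Step 2: the smooth part.} Fix $j$ and the earlier terms. For $c\in\mathcal M$ put
\[ F_c=|\mathcal M|^{-1}\varphi_j(c,\cdot)\,\mathbf 1[\varphi_j(c,\cdot)\le H]. \]
Then $\sum_c\|F_c\|_1\le1$ and $\sum_c\|F_c\|_2\le H$. The projection of $F_c\gamma$ to $P_t$ has Lebesgue density $(\Pi_tF_c)\gamma_2$, where $\gamma_2$ is the standard normal density on $P_t$.

The operator $\mathrm{Id}-\Theta$ is a fixed linear combination of $O_{1/W},\dots,O_{d/W}$. On measures, each of these acts by a dilation followed by convolution with a normal density of variance of order $1/W$. So the derivatives of order $D+1$ of $((\mathrm{Id}-\Theta)\Pi_tF_c)\gamma_2$ are bounded by $CW^{(D+3)/2}\|F_c\|_1$.

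In a window $\omega$, change coordinates by $u=\tau s(\frac12-y)$, with Jacobian $\tau|s|$. This gives the sub-probability density of $(c,s,y)$ on the event that term $j$ is kept and crosses $\omega$. Its total mass $m_\omega$ satisfies $\avg m_\omega\le2/W$. We approximate this density as follows. For $|s|\le\log n$, drop the part $\Theta\Pi_tF_c$ and replace the rest by its Taylor polynomial of degree $D$ in $u$ at $u=0$. For $|s|>\log n$, use $0$. The result has degree at most $D$ in $y$.

The Taylor remainder contributes at most $C(\log n)^{D+3}W^{-(D+1)/2}\le n^{-30}$ to the $L^1$ error. The range $|s|>\log n$ contributes at most $2He^{-(\log n)^2/2}$. Almost every point of $P_t$ belongs to two windows. By \eqref{eq:rough}, the total $L^1$ error $e_\omega$ therefore satisfies
\[ \avg_\omega e_\omega\le2H\Delta/W+2n^{-30}\le3K^{-24}/W . \]

\emph{Step 3: coupling.} Suppose that $g$ has degree at most $D$ and minimum $-x<0$ on $[0,1]$. Since $x$ and $|g'|$ are at most $C\|g\|_1$, its negative part $g^-$ satisfies $x^2\le C\|g^-\|_1\|g\|_1$. For each $(c,s)$, add this constant $x$ to the approximation, making it nonnegative. By Cauchy--Schwarz, the $L^1$ error is now at most $C\sqrt{e_\omega(m_\omega+e_\omega)}$. If the total mass exceeds $1$, normalize it, which at most doubles the error. Averaged over $\omega$, the final error is at most $CK^{-12}/W$.

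For a fixed window, run the given sequence and draw in each step an atom $(c|s|,y)$, or no atom, from the approximating law. Couple this draw with the actual contribution of the step, so that they differ with probability at most the $L^1$ error. Mixtures of polynomial densities are polynomial densities, so the draws form an ideal configuration. Averaged over $\omega$, it differs from the actual configuration with probability at most $CnK^{-12}/W\le K^{-10}$. Now apply Proposition~\ref{prop:window}(a).
\end{proof}

\subsection{Selecting rows}
For $S\subset\mathcal N$, let $c_S$ be the vector $c$ with the entries outside $S$ set to zero, and write $w(S)=\sum_{i\in S}w_i$.

\begin{lemma}\label{lem:select}
Fix reserved rows as in Lemma~\ref{lem:smooth}. With probability at least $1-1/K$, the free rows have the following property. For all $c\in\mathcal M^{\mathcal N}$ and $w\in[0,K^3/n]^{\mathcal N}$ there is a set $S\subset\mathcal N$ such that
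\begin{enumerate}[(a)]
\item $\mu_\omega(c_S)$ is regular in all but a fraction $K^{-9}$ of the windows,
\item $w(\mathcal N\setminus S)\le\delta'w(\mathcal N)+2K^{-7}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call an ordering of $\mathcal N$ \emph{admissible} if it is a concatenation of at most $K$ increasing sequences. We show that, with probability at least $1-1/K$, every $c$ and every admissible ordering have a set $S$ with (a) that misses at most $\delta'k/2+nK^{-10}$ of the first $k$ indices, for all $k$.

This suffices. Round each $w_i$ up to a number $w_i'$ of the form $2^{-j}K^3/n$ with $0\le j\le10\log_2K$, so that $w_i'\le2w_i+K^{-7}/n$. Order by decreasing $w'$ and break ties by index. This ordering is admissible. Summation by parts gives $w'(\mathcal N\setminus S)\le\frac{\delta'}2w'(\mathcal N)+K^{-7}$, which implies (b).

Suppose that the failure event $\mathcal B$ has probability greater than $1/K$. On $\mathcal B$, choose the first of the finitely many pairs of a vector $c$ and an ordering $i_1,i_2,\dots$ for which no $S$ exists. Consider the sequence $(c_{i_j},X_{i_j})$ under the law conditioned on $\mathcal B$.

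Admissible orderings have at most $\binom{Kn}k$ initial segments of length $k$. So the first $k$ terms have a joint density, with respect to the measure of Lemma~\ref{lem:smooth}, of at most $K\binom{Kn}k|\mathcal M|^k$. Write $\Phi_j$ for the conditional density of term $j$, evaluated at that term. Since $|\mathcal M|\le K^{15}$, almost surely
\[ \Phi_1\cdots\Phi_k\le K(eK^{11})^kK^{15k}\le K^{28k}\qquad\text{for all }k\ge nK^{-10}. \]

The conditional expectation of $\max(1,1/\Phi_j)$ is at most $2$. By Markov's inequality, with probability at least $1-\sum_{k\ge1}4^{-k}=\frac23$ we have $\prod_{j\le k}\max(1,1/\Phi_j)\le8^k$ for all $k$. In that case $\prod_{j\le k}\max(1,\Phi_j)\le K^{29k}$ for $k\ge nK^{-10}$. So at most $\delta'k/2$ of the first $k$ terms have $\Phi_j>H$, and $S=\{i_j:\Phi_j\le H\}$ misses few enough indices for all $k$.

By Lemma~\ref{lem:smooth} and Markov's inequality, this $S$ satisfies (a) with probability at least $1-2/K$. Hence some outcome in $\mathcal B$ has a valid set $S$ for the chosen pair, a contradiction.
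\end{proof}

\subsection{Derivation of the main estimate}
\begin{proof}[Proof of Proposition~\ref{prop:zeta}]
Assume the conclusions of Lemmas~\ref{lem:typical} and~\ref{lem:select}, which hold with probability $1-O(1/K)$. Let $f$ be any generic function \eqref{eq:f}, with coefficients $a$.

\emph{Step 1: rounding.} Sort the free rows by $l_i=\log|a_i|$ and cut the list into at most $K^{10}$ classes of size at most $\lceil nK^{-10}\rceil$. Call a window \emph{clean} if no two rows of the same class cross it. By Lemma~\ref{lem:typical}(b), all but a fraction $K^{-2}$ of the windows are clean.

Let $\mathcal U\subset\R$ be the union of the intervals of radius $K$ around the largest $l_i$ of each class. Let $\tilde l_i$ be the length of $\mathcal U\cap(-\infty,l_i]$, rounded down to a multiple of $K^{-3}$. Put $c_i=\operatorname{sign}(a_i)e^{\tilde l_i}\in\mathcal M$. If $i,j$ are in different classes, then a class maximum lies between $l_i$ and $l_j$. So one of two cases occurs.
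\begin{itemize}
\item $|l_i-l_j|\le K$, and $\tilde l_i-\tilde l_j$ differs from $l_i-l_j$ by at most $K^{-3}$.
\item Both differences have the same sign and absolute value at least $K-1$.
\end{itemize}

Let $\omega$ be clean, and suppose that $f_{\mu_\omega(a)}$ agrees with an affine function on a set $Z$ that meets at least $K^{2\eps}$ dyadic intervals of length $1/K$. We claim that $\mu_\omega(c)$ is crowded. Condition (C1) follows from Lemma~\ref{lem:typical}(a).

For (C2), let $I$ be an interval containing an atom, and let $b_j=c_j|s_j|$ be the weight of largest absolute value in $I$. Compare $\mu_\omega(c)$ with $\mu_\omega((c_j/a_j)a)$. In the first case above, the two weights of an atom $i$ in $I$ differ by at most $2K^{-3}|b_j|$. In the second case, the bound $|\log|s_i/s_j||\le K/2$ and the choice of $j$ force $\tilde l_i<\tilde l_j$, and both weights have absolute value at most $e^{1-K/2}|b_j|$. So on $I$ the two splines differ by an affine function and an error of at most $4K^{-2}|I||b_j|$. This proves the claim.

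\emph{Step 2: few windows are crowded.} Suppose that $\mu_\omega(c)$ is crowded in a fraction at least $K^{-2}$ of the windows. For these windows take $\pi_\omega$ from Proposition~\ref{prop:window}(b), regarded as a probability measure on $\mathcal N$, and let $w$ be their average. Then $w(\mathcal N)=1$ and $w_i\le2K^2/W\le K^3/n$.

Put $\mathcal N_0=\mathcal N$. Given $\mathcal N_j$, apply Lemma~\ref{lem:select} to $c_{\mathcal N_j}$ and $w_{\mathcal N_j}$. Let $S_j$ be the intersection of the resulting set with $\mathcal N_j$, and put $\mathcal N_{j+1}=\mathcal N_j\setminus S_j$. By induction,
\[ w(\mathcal N_j)\le(\delta')^j+4K^{-7}. \]
Let $j^*\le7\log_2K$ be the first index with $(\delta')^{j^*}\le K^{-7}$.

Choose a crowded window uniformly at random. By Markov's inequality, $\pi_\omega(S_j)>\delta^j$ has probability at most $5\cdot12^{-j}$ for $1\le j<j^*$. Likewise, $\pi_\omega(\mathcal N_{j^*})>K^{-4}$ has probability at most $5K^{-3}$. The probability that some $\mu_\omega(c_{S_j})$ with $j<j^*$ is not regular is at most $j^*K^{-7}$. These bounds sum to at most $\frac5{11}+o(1)<1$. So in some crowded window, the sets $S_0,\dots,S_{j^*-1},\mathcal N_{j^*}$ give a partition that Proposition~\ref{prop:window}(b) excludes. Hence the fraction of crowded windows is less than $K^{-2}$.

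\emph{Step 3: counting zeros.} Let $k_\omega$ be the number of reserved rows outside $t$ that cross a window $\omega$ of $\mathcal C_t$. These numbers sum to at most $2W$ on each circle. Between consecutive crossings of rows, $f$ has at most one zero. So every window contains at most $2K+k_\omega+1$ zeros. If $\omega$ is clean and $\mu_\omega(c)$ is not crowded, then by Step~1 it contains at most $(k_\omega+1)K^{2\eps}(\log^2n+1)$ zeros.

Let $z_t(f)$ be the number of zeros on $\mathcal C_t$. We have shown that $\avg_{t\subset G}z_t(f)=O(WK^{2\eps}\log^2n)$, uniformly in $f$. On the exceptional event of probability $O(1/K)$ we use $z_t(f)\le2n$. Therefore
\[ \E\max_f\avg_{t\subset G}z_t(f)=O(n^{1-\kappa+3\eps\kappa}). \]
By symmetry, the same bound holds with any $W$ indices in place of $G$. For each $f$, averaging over all these index sets gives the average of $z_t(f)$ over all $\binom n{d-1}$ circles. A maximum of averages is at most the average of the maxima, so
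\[ \E\zeta(X)\le\tbinom n{d-1}\,O(n^{1-\kappa+3\eps\kappa})=O(n^{d-\kappa+3\eps\kappa}).\qedhere \]
\end{proof}

\end{document}
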